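# A Short Proof of Numerical Equivalence in Two-Step Sieve M Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main result of Hahn, Liao and Ridder (2016): with linear sieves, smooth criteria and nonsingular sample Hessians, the two-step sieve variance estimator equals the parametric two-step variance estimator. Their three Riesz representers add up to the solution of one linear system, which is the transpose of the system defining the parametric influence vectors. The equivalence follows observation by observation, for every differentiable functional of both steps. Under their high-level conditions, the same system gives self-contained proofs of variance consistency (for i.i.d. data) and of asymptotic normality. The normal limit involves a first-step bias term absent from their statement, and an example shows that this term cannot be dropped in general.

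*JEL Classification:* C14, C31, C32

*Keywords:* Two-Step Sieve Estimation; Generated Regressors; Numerical Equivalence; Riesz Representer

## 1 Introduction

Empirical work with control variables often estimates one unknown function and then places the estimate inside another. When both functions are approximated by series, it is tempting to compute standard errors as though the two approximations were parametric models, with the formulas of Newey (1984) or Murphy and Topel (1985). This shortcut has been justified in a succession of settings. See Newey (1994) and Ackerberg, Chen and Hahn (2012) for a finite dimensional second step, Chen and Liao (2015) for two-step GMM with dependent data, and Newey, Powell and Vella (1999) for triangular models.

Hahn, Liao and Ridder (2016, henceforth HLR) allow both steps to be nonparametric M estimation problems.[1] What they designate as their main result, Theorem 6.2, is that the sieve and parametric variance estimators coincide. Their Theorems 3.1 and 4.1, on asymptotic normality and variance consistency, turn this identity into a method of inference. Their proofs track three Riesz representers separately. The identity is reached through four lemmas and a proposition, by computing both estimators with partitioned inverses for two kinds of functional.

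We add the three defining equations instead of solving them. The sum reads $\widehat v'\widehat J=\widehat d'$, where $\widehat J$ is minus the Jacobian of the stacked average scores and $\widehat d$ is the gradient of the functional. The parametric influence vector $\xi_i$ solves $\widehat J\xi_i=s_i$, where $s_i$ is the stacked score of observation $i$. Therefore
$$\widehat v's_i=\widehat v'\widehat J\xi_i=\widehat d'\xi_i .$$
The mean square of the left side is the sieve estimator, and that of the right side is the parametric one. This proves HLR's Theorem 6.2 in full and extends it to every differentiable functional.

The summed equation also proves HLR's Theorem 4.1, under their assumptions, in three displays and with no auxiliary lemma. For their Theorem 3.1 it reveals a missing term, because the approximation error of the first sieve passes into the second step. That theorem is false as printed in the 2016 version. We prove normality with the term included, and show that the printed conclusions hold exactly when the term is negligible.

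The ingredients are familiar. Stacking the steps of a sequential estimator is due to Newey (1984); see also Newey and McFadden (1994, Section 6). Evaluating a functional through a transposed system is the adjoint method of numerical analysis (Giles and Süli, 2002). Normalizing a growing Gram matrix to the identity follows Newey (1997). Our normality proof keeps the perturbation argument of Shen (1997), Chen and Shen (1998) and Chen, Liao and Sun (2014), which HLR also use. Our contribution is to apply the stacking to the representers, which makes HLR's intermediate lemmas unnecessary.[2]

Section 2 sets up the model and the summed equation. Sections 3 and 4 treat normality and variance estimation. Section 5 states the main theorem, which needs only the definitions from the earlier sections. Section 6 offers closing comments, and Appendices A and B give the proofs.

## 2 Two-step Sieve M Estimation

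We work in HLR's framework. The data $\{Z_i\}_{i=1}^n$ are strictly stationary, with subvectors $Z_{1,i}$ and $Z_{2,i}$. Write $P_n$ for the sample mean and $\mu_n=P_n-E$. Expectations over $Z$ hold estimated quantities fixed, and "wpa1" means with probability approaching one.

The function $h_o$ uniquely maximizes $E\varphi(Z_1,h)$ over $\mathcal H$, and $g_o$ uniquely maximizes $E\psi(Z_2,g,h_o)$ over $\mathcal G$. The target is $\rho(\alpha_o)$, where $\alpha_o=(h_o,g_o)$. Given finite dimensional sieves, $\widehat h\in\mathcal H_n$ approximately maximizes $P_n\varphi(Z_1,h)$, and $\widehat g\in\mathcal G_n$ satisfies
$$P_n\psi(Z_2,\widehat g,\widehat h)\ge \sup_{g\in\mathcal G_n}P_n\psi(Z_2,g,\widehat h)-O_p(\varepsilon_{2,n}^2).\tag{1}$$
As in HLR, the convergence rates $\delta^*_{1,n}$ and $\delta^*_{2,n}$ of these estimators are taken as given. With $\delta_{j,n}=\delta_{j,n}^*\log\log n$, the estimator $\widehat\alpha=(\widehat h,\widehat g)$ lies wpa1 in
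$$\mathcal N_n=\{(h,g)\in\mathcal H_n\times\mathcal G_n:\ \|h-h_o\|_{\mathcal H}\le\delta_{1,n},\ \|g-g_o\|_{\mathcal G}\le\delta_{2,n}\}.$$

Directions are pairs $v=(v_1,v_2)$, with one component for each step. The scores $\Delta_\varphi(Z_1,h)[v_1]$ and $\Delta_\psi(Z_2,g,h)[v_2]$ are the pathwise derivatives of $\varphi$ in $h$ and of $\psi$ in $g$, or linear approximations if the criteria are not smooth. Let $\partial_\tau$ denote the derivative at $\tau=0$. HLR assume that
$$\begin{aligned}
\langle w_1,v_1\rangle_\varphi&=-\partial_\tau E\Delta_\varphi(Z_1,h_o+\tau w_1)[v_1],\\
\langle w_2,v_2\rangle_\psi&=-\partial_\tau E\Delta_\psi(Z_2,g_o+\tau w_2,h_o)[v_2],\\
\Gamma[w_1,v_2]&=\partial_\tau\partial_t E\psi(Z_2,g_o+tv_2,h_o+\tau w_1)
\end{aligned}$$
define two inner products and a bilinear form, and that $\rho$ has linear pathwise derivatives $\partial_h\rho$ and $\partial_g\rho$. We stack these objects:
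$$\begin{aligned}
\langle w,v\rangle&=\langle w_1,v_1\rangle_\varphi+\langle w_2,v_2\rangle_\psi,\qquad \|v\|^2=\langle v,v\rangle,\\
S(Z,\alpha)[v]&=\Delta_\varphi(Z_1,h)[v_1]+\Delta_\psi(Z_2,g,h)[v_2],\\
D(\alpha)[w]&=\partial_h\rho(\alpha)[w_1]+\partial_g\rho(\alpha)[w_2].
\end{aligned}$$

Let $\alpha_{o,n}=(h_{o,n},g_{o,n})$ be the projection of $\alpha_o$ on the sieve under $\|\cdot\|$. The two components of $\mathcal N_n-\alpha_{o,n}$ span finite dimensional spaces $\mathcal V_{1,n}$ and $\mathcal V_{2,n}$, whose product is $\mathcal V_n$. HLR define $v_h^*,v_\Gamma^*\in\mathcal V_{1,n}$ and $v_g^*\in\mathcal V_{2,n}$ by requiring, for all $w\in\mathcal V_n$,
$$\langle w_1,v_h^*\rangle_\varphi=\partial_h\rho(\alpha_o)[w_1],\quad
\langle w_2,v_g^*\rangle_\psi=\partial_g\rho(\alpha_o)[w_2],\quad
\langle w_1,v_\Gamma^*\rangle_\varphi=\Gamma[w_1,v_g^*].\tag{2}$$
Put $v^*=(v_h^*+v_\Gamma^*,\,v_g^*)$. The sum of the three equations is
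$$B(w,v^*)=D(\alpha_o)[w]\quad\text{for all }w\in\mathcal V_n,\qquad\text{where } B(w,v)=\langle w,v\rangle-\Gamma[w_1,v_2].\tag{3}$$
The sieve variance, which HLR write as $\|v_n^*\|_{sd}^2$, and the normalized representer are
$$\sigma_n^2=\operatorname{Var}\big(\sqrt n\,P_nS(Z,\alpha_o)[v^*]\big),\qquad u=(u_1,u_2)=v^*/\sigma_n .$$

HLR's proofs use three further properties without listing them as assumptions. We maintain them in Sections 3 and 4.

- **(S1)** $E\,S(Z,\alpha_o)[v]=0$ for $v\in\mathcal V_n$. See their (78) and (86).
- **(S2)** $\langle\alpha_{o,n}-\alpha_o,v\rangle=0$ for $v\in\mathcal V_n$. See their (74) and (77).
- **(S3)** $\widehat g\pm\kappa_nu_2\in\mathcal G_n$ wpa1, with $\kappa_n$ as in Assumption 3.2 below. See their (69).

The first is the population first-order condition. The other two are automatic for linear sieves.

## 3 Asymptotic Normality

This section derives the limit distribution of $\rho(\widehat\alpha)$ from (3). Write $\Psi_t(Z,\alpha)=\psi(Z_2,g+tu_2,h)-\psi(Z_2,g,h)$.

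**Assumption 3.1**

*(i) $\liminf_n\sigma_n>0$;*

*(ii) $\sup_{\alpha\in\mathcal N_n}|\rho(\alpha)-\rho(\alpha_o)-D(\alpha_o)[\alpha-\alpha_o]|=o(\sigma_n/\sqrt n)$;*

*(iii) $D(\alpha_o)[\alpha_{o,n}-\alpha_o]=o(\sigma_n/\sqrt n)$.*

**Assumption 3.2** *There is a positive sequence $\kappa_n=o(n^{-1/2})$ such that, for $t=\pm\kappa_n$ and uniformly over $\alpha\in\mathcal N_n$:*

*(i) $\mu_n\{\Psi_t(Z,\alpha)-t\Delta_\psi(Z_2,g,h)[u_2]\}=O_p(\kappa_n^2)$;*

*(ii) $\mu_n\{\Delta_\psi(Z_2,g,h)[u_2]-\Delta_\psi(Z_2,g_o,h_o)[u_2]\}=O_p(\kappa_n)$;*

*(iii) $E\Psi_t(Z,\alpha)=t\Gamma[h-h_o,u_2]-\tfrac12\big(\|g+tu_2-g_o\|_\psi^2-\|g-g_o\|_\psi^2\big)+O(\kappa_n^2)$.*

**Assumption 3.3**

*(i) $\langle\widehat h-h_o,u_1\rangle_\varphi=\mu_n\Delta_\varphi(Z_1,h_o)[u_1]+O_p(\kappa_n)$;*

*(ii) $\sqrt n\,P_nS(Z,\alpha_o)[u]\to_dN(0,1)$;*

*(iii) $\varepsilon_{2,n}=O(\kappa_n)$ and $\|u_2\|_\psi=O(1)$.*

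These conditions are contained in HLR's Assumptions 3.1–3.3, with our 3.1(iii) implied by their 3.1(iv). None of them restricts the deterministic quantity
$$b_n=\Gamma[h_{o,n}-h_o,\,v_g^*],$$
which is the effect of the first-step approximation error on the second step.

**Theorem 3.1** *Under (S1)–(S3) and Assumptions 3.1(i)–(ii), 3.2 and 3.3,*
$$\frac{\sqrt n}{\sigma_n}\Big\{\rho(\widehat\alpha)-\rho(\alpha_o)-D(\alpha_o)[\alpha_{o,n}-\alpha_o]-b_n\Big\}\to_dN(0,1).\tag{4}$$
*If Assumption 3.1(iii) also holds, then $\sqrt n\{\rho(\widehat\alpha)-\rho(\alpha_o)\}/\sigma_n\to_dN(0,1)$ if and only if*
$$b_n=o(\sigma_n/\sqrt n).\tag{5}$$
*If instead $\alpha_{o,n}\in\mathcal N_n$ for large $n$,[3] then $\sqrt n\{\rho(\widehat\alpha)-\rho(\alpha_{o,n})\}/\sigma_n\to_dN(0,1)$ if and only if (5) holds.*

**Proof.** See Appendix A. ■

**Remark 3.1.** HLR's Theorem 3.1 asserts the last two limits without (5). Their display (72) applies the third equation of (2) to $\widehat h-h_o$, which need not belong to $\mathcal V_{1,n}$. The resulting discrepancy is $b_n$.

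**Remark 3.2.** HLR's regression application is unaffected. There $\Gamma[w_1,v_2]=E[g_o'(\varepsilon)w_1(x)v_2(\varepsilon)]$, and their Assumption D.2 makes $g_o'$ and $\|v_g^*\|_\psi/\sigma_n$ bounded. The Cauchy–Schwarz inequality gives $b_n/\sigma_n=O(\|h_{o,n}-h_o\|_\varphi)$, which is $o(n^{-1/2})$ by their Assumptions D.1(iii) and D.4(v).

### 3.1 An example in which the bias matters

Let $\mathcal H=\mathcal G=\ell^2$, with inner product $x\cdot y$ and norm $|x|$, and let $a=(2^{-j/2})_{j\ge1}$. For i.i.d. $Z_i\sim N(1,1)$, take
$$\varphi(Z,h)=-\tfrac12|Za-h|^2,\qquad\psi(Z,g,h)=-\tfrac12|g-h|^2,\qquad\rho(h,g)=a\cdot g.$$
Then $h_o=g_o=a$ and $\rho(\alpha_o)=1$. The two inner products and $\Gamma$ all equal the $\ell^2$ inner product.

Let $\Pi_k$ be the projection on the first $k$ coordinates. Use the sieves $\mathcal H_n=\Pi_L\ell^2$ and $\mathcal G_n=\Pi_n\ell^2$, with $L=\lceil\frac14\log_2n\rceil$. Writing $\bar Z=P_nZ$, we find
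$$\widehat h=\widehat g=\bar Z\,\Pi_La,\qquad v^*=(\Pi_La,\Pi_na),\qquad\sigma_n=1-2^{-L},\qquad S(Z,\alpha_o)[u]=Z-1.$$

We may take $\delta^*_{1,n}=\delta^*_{2,n}=n^{-1/8}$ and $\kappa_n=\varepsilon_{2,n}=1/n$. Then (S1)–(S3) hold, and $\alpha_{o,n}\in\mathcal N_n$ for large $n$. The numbered assumptions hold as well:

- Assumption 3.1 and HLR's 3.1(iv) hold because $\sigma_n\to1$, $\rho$ is linear, $\partial_h\rho=0$ and $a\cdot(g_{o,n}-g_o)=-2^{-n}$.
- Assumption 3.2 holds with zero remainders, because $\psi$ is nonrandom and quadratic.
- In Assumption 3.3(i), both the left side and the leading term equal $\bar Z-1$. Parts (ii) and (iii) are immediate.
- HLR's remaining conditions are their 3.1(iii), $\kappa_n=o(\delta_{2,n}^*)$ and $\sigma_n=O(1)$. The last two are clear. The first holds because all the norms coincide and $|\Pi_na-a|=2^{-n/2}$.

Nevertheless, since $2^{-L}\ge n^{-1/4}/2$,
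$$\frac{\sqrt n\{\rho(\widehat\alpha)-\rho(\alpha_o)\}}{\sigma_n}=\sqrt n(\bar Z-1)-\frac{\sqrt n\,2^{-L}}{1-2^{-L}}\to_p-\infty .$$
Centering at $\rho(\alpha_{o,n})=1-2^{-n}$ gives the same divergence. Here $b_n=2^{-n}-2^{-L}$, and the statistic in (4) is exactly standard normal.

## 4 Consistent Variance Estimation

Inference requires an estimator of $\sigma_n$. Following HLR, this section takes the data to be i.i.d. and the criteria to be twice continuously pathwise differentiable. Define
$$\begin{aligned}
r(Z,\alpha)[w,v]&=\partial_\tau\Delta_\varphi(Z_1,h+\tau w_1)[v_1]+\partial_\tau\Delta_\psi(Z_2,g+\tau w_2,h)[v_2],\\
\Gamma_n(\alpha)[w_1,v_2]&=P_n\,\partial_\tau\Delta_\psi(Z_2,g,h+\tau w_1)[v_2].
\end{aligned}$$
As in HLR, $\langle w,v\rangle=-E\,r(Z,\alpha_o)[w,v]$. Its sample version is $\langle w,v\rangle_n=-P_nr(Z,\widehat\alpha)[w,v]$.

The empirical representers $\widehat v_h,\widehat v_g,\widehat v_\Gamma$ solve (2) with $\langle\cdot,\cdot\rangle_n$, $\Gamma_n(\widehat\alpha)$ and $\widehat\alpha$ in place of their population counterparts. Put $\widehat v=(\widehat v_h+\widehat v_\Gamma,\,\widehat v_g)$. Adding the three equations again gives
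$$\langle w,\widehat v\rangle_n-\Gamma_n(\widehat\alpha)[w_1,\widehat v_2]=D(\widehat\alpha)[w]\quad\text{for all }w\in\mathcal V_n.\tag{6}$$
HLR's variance estimator $\|\widehat v_n^*\|_{n,sd}^2$ is
$$\widehat\sigma_n^2=P_n\{S(Z,\widehat\alpha)[\widehat v]^2\}.\tag{7}$$

Let $\mathcal W_n$ be the unit ball of $\mathcal V_n$, and let $\|f\|_2^2=Ef(Z)^2$.

**Assumption 4.1** *Uniformly over $\alpha\in\mathcal N_n$ and $v,w\in\mathcal W_n$:*

*(i) $E\{r(Z,\alpha)[w,v]-r(Z,\alpha_o)[w,v]\}=o(1)$;*

*(ii) $\mu_nr(Z,\alpha)[w,v]=o_p(1)$;*

*(iii) $D(\alpha)[w]-D(\alpha_o)[w]=o(1)$;*

*(iv) $\sup_{z\in\mathcal B_n}|\Gamma_n(\alpha)[w_1,z]-\Gamma[w_1,v_2^*]|=o_p(1)$, for a set $\mathcal B_n\subset\mathcal V_{2,n}$ containing $\widehat v_2$ wpa1.*

These conditions follow by adding the corresponding parts of HLR's Assumptions 4.1 and 4.2. HLR take $\mathcal B_n$ to be a shrinking ball around $v_2^*$, stipulated to contain $\widehat v_2$ wpa1; see Remark B.1.

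**Assumption 4.2** *Uniformly over $\alpha\in\mathcal N_n$ and $v\in\mathcal W_n$:*

*(i) $\|S(Z,\alpha)[v]-S(Z,\alpha_o)[v]\|_2=o(1)$;*

*(ii) $\mu_n\{S(Z,\alpha)[v]^2\}=o_p(1)$;*

*(iii) $\|S(Z,\alpha_o)[v]\|_2=O(1)$ and $\|u\|=O(1)$.*

HLR's Assumption 4.3 implies these conditions. Part (i) follows from their (20) and (22). Part (ii) follows from their (21), (23) and (24) on expanding the square. Part (iii) follows from their 4.3(iv), since $\sigma_n=\|S(Z,\alpha_o)[v^*]\|_2$ for i.i.d. data.

**Theorem 4.1** *With i.i.d. data and criteria as smooth as above, (S1) and Assumptions 3.1(i), 4.1 and 4.2 imply $\widehat\sigma_n/\sigma_n\to_p1$.*

**Proof.** See Appendix B. ■

**Remark 4.1.** HLR bound the error of each representer relative to its own norm, referring to Chen, Liao and Sun (2014) for the argument, and then recombine the pieces. It suffices to bound the single error $\widehat v-v^*$ relative to $\sigma_n$. This also covers the cases in which $v_h^*$ or $v_\Gamma^*$ is zero.

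## 5 Practical Implication

We now come to the main theorem. Let the sieves be linear, with coefficient vectors $\gamma$ for $h$ and $\beta$ for $g$, and identify directions in $\mathcal V_n$ with their coefficients. This includes HLR's case $g=(\theta,m)$ with $m=P(\cdot)'\beta_K$ for a vector $P$ of basis functions, where $\beta=(\theta',\beta_K')'$.

Consider a researcher who regards the sieves as correctly specified parametric models. With all derivatives evaluated at the estimates, the researcher computes
$$s_{1,i}=\frac{\partial\varphi(Z_{1,i},h)}{\partial\gamma},\qquad s_{2,i}=\frac{\partial\psi(Z_{2,i},g,h)}{\partial\beta},$$
$$\widehat H_1=-P_n\frac{\partial^2\varphi}{\partial\gamma\,\partial\gamma'},\qquad
\widehat H_2=-P_n\frac{\partial^2\psi}{\partial\beta\,\partial\beta'},\qquad
\widehat G=P_n\frac{\partial^2\psi}{\partial\beta\,\partial\gamma'}.$$
The usual two-step covariance estimator is $\widehat V=n^{-1}\sum_i\xi_i\xi_i'$, where $\xi_i=(\xi_{1,i}',\xi_{2,i}')'$ and
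$$\xi_{1,i}=\widehat H_1^{-1}s_{1,i},\qquad\xi_{2,i}=\widehat H_2^{-1}\big(s_{2,i}+\widehat G\,\xi_{1,i}\big).\tag{8}$$
The $\beta$ block of $\widehat V$ is the sample analog of the covariance matrix in HLR's (42). The two diagonal blocks of that block are their $\widehat V_\theta$ and $\widehat V_{\beta_K}$. The delta method gives the variance estimate $\widehat d'\widehat V\widehat d$, where $\widehat d$ is the gradient of $\rho$ in $(\gamma,\beta)$ at the estimates.

**Theorem 5.1** *Let the sieves be linear, the criteria twice continuously differentiable in the coefficients, and $\rho$ differentiable. In every sample in which $\widehat H_1$ and $\widehat H_2$ are nonsingular,*
$$S(Z_i,\widehat\alpha)[\widehat v]=\widehat d'\xi_i\quad(i=1,\dots,n),\qquad\text{and hence}\qquad\widehat\sigma_n^2=\widehat d'\widehat V\widehat d.$$
*In particular, $\widehat\sigma_n^2=\lambda'\widehat V_\theta\lambda$ when $\rho(\alpha)=\lambda'\theta$, and $\widehat\sigma_n^2=\partial\rho(\widehat m)[P]'\,\widehat V_{\beta_K}\,\partial\rho(\widehat m)[P]$ when $\rho(\alpha)=\rho(m)$.*

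**Proof.** See Appendix B. ■

**Remark 5.1.** The last sentence of the theorem is HLR's Theorem 6.2. Nonsingularity is no added restriction, since the estimators being compared are defined through these inverses. The proof replaces HLR's Lemmas C.4–C.7 and Proposition 6.1. It allows $\rho$ to depend on $h$, and it uses no distributional assumption.

**Remark 5.2.** Suppose that the conditions of all three theorems hold, including Assumption 3.1(iii) and (5). Slutsky's theorem then gives
$$\frac{\sqrt n\{\rho(\widehat\alpha)-\rho(\alpha_o)\}}{(\widehat d'\widehat V\widehat d)^{1/2}}\to_dN(0,1),$$
so the parametric Wald interval is valid in the nonparametric model. Condition (5) concerns only the centering of this interval. It plays no role in Theorems 4.1 and 5.1.

## 6 Conclusion

The three Riesz representers of two-step sieve M estimation enter inference through one vector, which solves one linear equation. Transposing the sample equation gives numerical equivalence. Subtracting the population equation from it gives variance consistency. Evaluating the population equation at the estimation error gives asymptotic normality, and identifies the first-step bias that must be negligible for Wald inference.

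## Notes

[1] All numbered references to HLR, and the correction in Section 3, concern the March 2016 manuscript. A revised version appeared as Hahn, Liao and Ridder (2018). We have not checked its statements or proofs against the manuscript.

[2] Equivalences involving Riesz representers also arise in other problems. Bruns-Smith (2026) compares two direct estimators of a representer, and Rutgers and Singh (2026) study recursive causal estimation.

[3] HLR use this inclusion as well, and infer it from their Assumption 3.1(iii). That assumption bounds the projection error only in the weaker norm, so we state the inclusion explicitly. It is not needed when the statistic is centered at $\rho(\alpha_o)$.

# Appendix

## A Proof of Results in Section 3

**Proof of Theorem 3.1.** Work on the event $\widehat\alpha\in\mathcal N_n$, and put
$$T_n=\mu_n\Delta_\psi(Z_2,g_o,h_o)[u_2]+\Gamma[\widehat h-h_o,u_2]-\langle\widehat g-g_o,u_2\rangle_\psi .$$
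Evaluate Assumption 3.2 at $\widehat\alpha$, and add part (i), $t$ times part (ii), and part (iii). Expanding the square and using $\|u_2\|_\psi=O(1)$ gives
$$P_n\Psi_t(Z,\widehat\alpha)=tT_n+O_p(\kappa_n^2),\qquad t=\pm\kappa_n.$$
By (1), (S3) and $\varepsilon_{2,n}=O(\kappa_n)$, the left side is at most $O_p(\kappa_n^2)$ for both signs of $t$. Hence $T_n=O_p(\kappa_n)$. Combined with Assumption 3.3(i), this says
$$B(\widehat\alpha-\alpha_o,u)=\mu_nS(Z,\alpha_o)[u]+O_p(\kappa_n).\tag{9}$$

Now split $\widehat\alpha-\alpha_o$ at $\alpha_{o,n}$. Applying (3) to $\widehat\alpha-\alpha_{o,n}\in\mathcal V_n$ and (S2) to $\alpha_{o,n}-\alpha_o$ gives
$$B(\widehat\alpha-\alpha_o,v^*)=D(\alpha_o)[\widehat\alpha-\alpha_{o,n}]-b_n.\tag{10}$$
By Assumption 3.1(ii), the right side of (10) differs from the expression in braces in (4) by $o(\sigma_n/\sqrt n)$. So (9), (S1), $\sqrt n\kappa_n\to0$ and Assumption 3.3(ii) prove (4).

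Let $X_n$ be the statistic in (4). Each of the other two statistics equals $X_n+\sqrt n\,b_n/\sigma_n+o(1)$. For the first this follows from Assumption 3.1(iii), and for the second from Assumption 3.1(ii) at $\alpha_{o,n}$. A deterministic shift preserves the limit $N(0,1)$ if and only if it tends to zero, which is (5). ■

## B Proof of Results in Section 4 and Section 5

**Proof of Theorem 4.1.** Work on the event $\widehat\alpha\in\mathcal N_n$, in orthonormal coordinates for $\mathcal V_{1,n}$ and $\mathcal V_{2,n}$. Write $\langle w,v\rangle_n=w'\widehat Hv$, where $\widehat H$ is block diagonal. Assumptions 4.1(i)–(ii) give $\|\widehat H-I\|=o_p(1)$ in operator norm. Thus $\widehat H^{-1}$ and the empirical representers exist wpa1, and $\|\widehat H^{-1}-I\|=o_p(1)$. Subtracting (3) from (6) gives
$$w'(\widehat H\widehat v-v^*)=\big\{D(\widehat\alpha)[w]-D(\alpha_o)[w]\big\}+\big\{\Gamma_n(\widehat\alpha)[w_1,\widehat v_2]-\Gamma[w_1,v_2^*]\big\}.\tag{11}$$
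Take the supremum over $w\in\mathcal W_n$. By Assumptions 4.1(iii)–(iv), $\|\widehat H\widehat v-v^*\|=o_p(1)$.

Put $\widehat u=\widehat v/\sigma_n$. Since $\liminf\sigma_n>0$, we have $\widehat u=\widehat H^{-1}(u+e_n)$ with $\|e_n\|=o_p(1)$. Since $\|u\|=O(1)$, it follows that $\|\widehat u-u\|=o_p(1)$ and $\|\widehat u\|=O_p(1)$. The score is linear in its direction, so Assumption 4.2 yields
$$\widehat\sigma_n^2/\sigma_n^2=P_n\{S(Z,\widehat\alpha)[\widehat u]^2\}=\|S(Z,\widehat\alpha)[\widehat u]\|_2^2+o_p(1)$$
and
$$\|S(Z,\widehat\alpha)[\widehat u]-S(Z,\alpha_o)[u]\|_2\le o(1)\|\widehat u\|+O(1)\|\widehat u-u\|=o_p(1).$$
Finally, $\|S(Z,\alpha_o)[u]\|_2=1$ by (S1) and independence. Hence $\widehat\sigma_n^2/\sigma_n^2\to_p1$. ■

**Remark B.1.** The ball that HLR stipulate for $\mathcal B_n$ has radius $o(1)\|v_2^*\|_\psi$, and (11) shows when it is available. Setting $w_1=0$ removes the second term in braces, so Assumptions 4.1(i)–(iii) alone give $\|\widehat v_2-v_2^*\|_\psi=o_p(1)(1+\|v_2^*\|_\psi)$. If $\partial_g\rho$ does not depend on $\alpha$, the first term also vanishes, and the bound becomes $o_p(1)\|v_2^*\|_\psi$. A ball of this kind containing $\widehat v_2$ wpa1 therefore exists in that case, and also whenever $\liminf\|v_2^*\|_\psi>0$.

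**Proof of Theorem 5.1.** Let
$$s_i=\begin{pmatrix}s_{1,i}\\ s_{2,i}\end{pmatrix},\qquad\widehat J=\begin{pmatrix}\widehat H_1&0\\-\widehat G&\widehat H_2\end{pmatrix}.$$
On a linear sieve, pathwise derivatives are directional derivatives in the coefficients. Hence $S(Z_i,\widehat\alpha)[v]=v's_i$, $D(\widehat\alpha)[w]=\widehat d'w$, and
$$\langle w,v\rangle_n-\Gamma_n(\widehat\alpha)[w_1,v_2]=v_1'\widehat H_1w_1+v_2'\widehat H_2w_2-v_2'\widehat Gw_1=v'\widehat Jw.$$
Equation (6) therefore says $\widehat v'\widehat J=\widehat d'$, while (8) says $\widehat J\xi_i=s_i$. Consequently
$$S(Z_i,\widehat\alpha)[\widehat v]=\widehat v's_i=\widehat v'\widehat J\xi_i=\widehat d'\xi_i .$$
Squaring and averaging over $i$ gives $\widehat\sigma_n^2=\widehat d'\widehat V\widehat d$ by (7). In the coordinates $(\gamma,\theta,\beta_K)$, the two special cases are $\widehat d'=(0,\lambda',0)$ and $\widehat d'=(0,0,\partial\rho(\widehat m)[P]')$. ■
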